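\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sseq}{S_{\mathrm{seq}}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp Thresholds for Aligning the Neurons of Two Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the neuron correspondence between two networks with correlated weights can be recovered. Sharp thresholds are known for one hidden layer, where the problem is a linear assignment. We determine them, layer by layer, for every fixed feed-forward architecture with comparable hidden widths and independent weights, Gaussian or not. The alignable layers form the set that maximizes the mutual information of its weights minus the entropy of its permutations. Weight matching on this set recovers it almost exactly. In any other layer, no estimator matches more than a polynomially small fraction of the neurons. An alignable layer can be recovered exactly when its connections to visible and alignable layers carry more than twice its entropy, and its other connections do not help. We also analyze a polynomial-time method, give low-degree evidence that no efficient method aligns more layers, and compute the limiting optimum of weight matching for two independent Gaussian networks.
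\end{abstract}

\section{Introduction and related work}
Permuting the hidden neurons of a network does not change the function it computes. Two networks must therefore be aligned before their weights can be compared or averaged. We describe this problem, recall its solution for one hidden layer, and then turn to deep networks.

\subsection{Neuron alignment and weight matching}
Neuron alignment is used to merge models \citep{singh}, to study linear mode connectivity \citep{entezari,ainsworth}, and to test whether one model derives from another \citep{zhu}. A standard method is \emph{weight matching}, which chooses one permutation per hidden layer so as to maximize the inner product of the two weight vectors. \citet{ainsworth} show that this optimization is NP-hard for deep networks and solve it heuristically. Alignment methods are also evaluated empirically on their ability to recover a planted correspondence \citep{horioka}.

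On the theoretical side, \citet{ferbach} prove that sufficiently wide networks admit permutations which make them linearly connected. These works leave the statistical question open: \emph{how much correlation is needed to identify the true correspondence, and in which layers?}

\subsection{One hidden layer: database matching}
With one hidden layer of width $n$, a neuron is described by the vector of its incoming and outgoing weights, and the problem is database matching \citep{cullina}. For high-dimensional Gaussian vectors, the threshold for exact recovery is $2\log n$ nats of mutual information per neuron \citep{dai19}. Almost exact recovery is possible above $\log n$ nats \citep{dai20}. Below that value no positive fraction can be recovered \citep{yarandi,wee}.

\subsection{Several hidden layers}
A matrix between two hidden layers has both its rows and its columns permuted, so the likelihood is quadratic in the unknowns, as in graph matching. For Gaussian graphs with correlation $\rho$, the threshold is $n\rho^2=4\log n$ \citep{ganassali,wu}. The closest work to ours adds node features to the graphs \citep{huang,yarandi}. In that model \citet{yarandi} obtain sharp thresholds and show that those for exact and almost exact recovery differ. These problems have a single unknown permutation. Multi-graph and multi-view matching \citep{vassaux,wanghu} have several, but all of them relabel the same objects. To our knowledge, no recovery threshold has been published for the alignment of deep networks.

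The new difficulty is that alignable and unalignable layers coexist and share weights. Exact recovery of a layer is decided by log-likelihood differences of order $\log n$. We have to show that an unalignable neighbor contributes nothing on this scale, although the shared weights carry order $n\log n$ nats.

Our main tool is a truncation of the likelihood. We charge every weight to one of its end neurons, in such a way that each neuron receives less than $\log n$ nats, and we truncate neuron by neuron. By max-flow min-cut, such a charging exists when every set of layers has less information than entropy. The resulting second moment is at most $\exp(n^{1-c})$, which is precise enough to study a single transposition. Constraints imposed vertex by vertex were used by \citet{yarandi} for node features. There the edges obey one global constraint, and the estimates have precision $\exp(o(n\log n))$.

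Related combinatorial structures appear elsewhere. \citet{du} uses allocations of edges to vertices in sparse graph matching. Optimization over subsets or partitions governs the random energy model of \citet{bolthausen}, planted subgraph recovery \citep{lee}, and multi-view matching \citep{wanghu}. Other borrowed steps are credited where they occur.

\section{Problem formulation and main results}
\subsection{Notations}
Limits are taken as $n\to\infty$, and \emph{w.h.p.} means with probability $1-o(1)$. Constants $c,C>0$ may depend on the architecture and on the limiting parameters.

Let $V$ be the set of hidden layers and $n_v$ the width of layer $v$. An \emph{alignment} is a tuple $\pi=(\pi_v)_{v\in V}$ of permutations of the sets $[n_v]$. We write $\fix(\pi)$ and $\cyc(\pi)$ for its total numbers of fixed points and of cycles, where a fixed point counts as a cycle. The uniform average over alignments is $\avg_\pi$. The overlap in layer $v$ is
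\[
\ov_v(\pi,\pi')=\frac1{n_v}\,|\{i:\pi_v(i)=\pi'_v(i)\}|.
\]
In layer $v$, an estimator $\widehat\pi$ of the true alignment $\pi^\star$ achieves
\begin{itemize}
\item \emph{exact recovery} if $\ov_v(\widehat\pi,\pi^\star)=1$ w.h.p.;
\item \emph{almost exact recovery} if $\ov_v(\widehat\pi,\pi^\star)\to1$ in probability;
\item \emph{partial recovery} if $\ov_v(\widehat\pi,\pi^\star)$ exceeds a positive constant w.h.p.
\end{itemize}

\subsection{Problem formulation}
\paragraph{Architecture.}
The hidden widths satisfy $n_v/n\to\alpha_v\in(0,\infty)$. There are also \emph{visible} layers, such as the input and the output, which have arbitrary widths and are never permuted. A \emph{block} $e$ is a weight matrix joining two distinct layers, at least one of them hidden. We write $V(e)$ for its set of hidden ends. It is a \emph{hidden block} if $|V(e)|=2$ and a \emph{boundary block} otherwise. The sets of layers and blocks are finite and do not depend on $n$.

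Parallel blocks are allowed. Thus a convolution is one block per kernel position, a residual stream is one layer meeting many blocks, and biases are blocks to a visible layer of width one.

\paragraph{Weights.}
Let $\Omega_e$ be the set of the $N_e$ entries of block $e$, and let $\Omega$ be the disjoint union of these sets. An alignment acts on $\Omega$ by permuting rows and columns. We draw $\pi^\star$ uniformly. Given $\pi^\star$, the pairs $(A_\omega,B_{\pi^\star\omega})$ are independent, with law $P_e$ for $\omega\in\Omega_e$. We observe the two networks $A$ and $B$.

The laws $P_e$ are known and depend on $n$. Let $Q_e$ be the product of the marginals of $P_e$, let $L_e=dP_e/dQ_e>0$, and let $\iota_e=\E_{P_e}\log L_e>0$ be the mutual information per weight. We assume throughout that
\begin{equation}\label{eq:ass}
\frac{N_e\iota_e}{n\log n}\to\lambda_e\in[0,\infty),\qquad \iota_e\to0,\qquad
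\E_{Q_e}L_e^s=1+s(s-1)\iota_e+o(\iota_e)\quad\text{for each }s\in\mathbb R.
\end{equation}
The last two conditions hold for standard Gaussian pairs with correlation $\rho_e\to0$. In that case $\iota_e\sim\rho_e^2/2$ and
$\E_{Q_e}L_e^s=(1-\rho_e^2)^{(1-s)/2}(1-(s-1)^2\rho_e^2)^{-1/2}$.
By Taylor expansion, they also hold whenever $\|L_e-1\|_\infty\to0$. This covers weakly correlated quantized weights with fixed marginals.

\paragraph{Weight matching.}
For $S\subseteq V$, \emph{weight matching on $S$} maximizes
\[
\ell_S(\pi)=\sum_{e:\,V(e)\subseteq S}\ \sum_{\omega\in\Omega_e}\log L_e(A_\omega,B_{\pi\omega})
\]
over $(\pi_v)_{v\in S}$. For Gaussian weights, $\ell_S(\pi)$ equals $\sum_e\frac{\rho_e}{1-\rho_e^2}\sum_\omega A_\omega B_{\pi\omega}$ plus a term independent of $\pi$. With $S=V$ and a common positive correlation, this is the objective of \citet{ainsworth}.

\subsection{Main results}
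For $S\subseteq V$ and $v\in V$, define
\[
F(S)=\sum_{e:\,V(e)\subseteq S}\lambda_e-\sum_{u\in S}\alpha_u,
\qquad
y_v(S)=\frac1{\alpha_v}\sum_{e:\ v\in V(e)\subseteq S\cup\{v\}}\lambda_e .
\]
So $F(S)$ is information minus entropy, in units of $n\log n$. A neuron of layer $v$ receives about $y_v(S)\log n$ nats from its connections to $S$ and to the visible layers. We have
\begin{equation}\label{eq:incr}
F(S\cup\{v\})-F(S\setminus\{v\})=\alpha_v\,(y_v(S)-1).
\end{equation}
Since $F(S\cup T)+F(S\cap T)\ge F(S)+F(T)$, the function $F$ has a smallest maximizer $S_-$ and a largest maximizer $S_+$. They coincide unless $(\alpha,\lambda)$ lies on one of finitely many hyperplanes.

\begin{theorem}[\textbf{Exact recovery}]\label{thm:exact}\leavevmode
\begin{itemize}
\item[(i)] (Achievability) If $v\in S_-$ and $y_v(S_-)>2$, then some estimator recovers layer $v$ exactly. If this inequality holds for all $v\in S_-$, then weight matching on $S_-$ recovers all these layers exactly.
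\item[(ii)] (Converse) If $v\notin S_+$ or $y_v(S_+)<2$, then $\bP(\widehat\pi_v=\pi_v^\star)=o(1)$ for every estimator.
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{Almost exact recovery}]\label{thm:almost}
Weight matching on $S_-$ achieves almost exact recovery in every layer of $S_-$.
\end{theorem}

\begin{theorem}[\textbf{Impossibility of partial recovery}]\label{thm:nothing}
There is $c>0$ such that, for large $n$, every $v\notin S_+$ and every estimator,
\[
\E\ov_v(\widehat\pi,\pi^\star)\le n^{-c}.
\]
This holds even if the estimator is given $\pi^\star_u$ for all $u\in S_+$.
\end{theorem}

We next consider efficient methods. Start from $K=\emptyset$, and add to $K$ any layer $v$ with $y_v(K)>1$ until none remains. Since $y_v$ is monotone, the final set $\Sseq$ does not depend on the order. By \eqref{eq:incr} and induction, $\Sseq\subseteq S_-$.

\begin{theorem}[\textbf{Polynomial-time recovery}]\label{thm:alg}
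Suppose that the functions $\log L_e$ can be evaluated efficiently. One linear assignment per layer achieves almost exact recovery in every layer of $\Sseq$. Every $v\in\Sseq$ with $y_v(\Sseq)>2$ can be recovered exactly in randomized polynomial time.
\end{theorem}

Theorem~\ref{thm:ld} in Section~\ref{sec:alg} gives low-degree evidence that the other layers are out of reach of efficient methods. For multilayer perceptrons, the thresholds are explicit.

\begin{corollary}\label{cor:mlp}
Consider a perceptron with $h\ge2$ hidden layers of width $n$ and Gaussian weights with common correlation $\rho$, where $n\rho^2/\log n\to r$.
\begin{itemize}
\item[(a)] Let the input and output have width $n$. If $r<\frac{2h}{h+1}$, no layer admits partial recovery. If $\frac{2h}{h+1}<r<2$, every layer admits almost exact recovery and none admits exact recovery. If $r>2$, all layers can be recovered exactly in polynomial time.
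\item[(b)] Let the input and output have width $o(n)$. If $r<\frac{2h}{h-1}$, no layer admits partial recovery. If $r>\frac{2h}{h-1}$, every layer admits almost exact recovery and layers $2,\dots,h-1$ admit exact recovery. Layers $1$ and $h$ admit exact recovery if $r>4$, and do not if $r<4$.
\end{itemize}
\end{corollary}
\begin{proof}
Square blocks have $\lambda_e=\lambda:=r/2$. In (a), $F(V)=(h+1)\lambda-h$, while $F(S)\le(\lambda-1)|S|$ for $S\ne V$. Also $y_v(V)=2\lambda$, and $\Sseq=V$ when $\lambda>1$. In (b), a set made of $k$ maximal intervals has $F(S)=(\lambda-1)|S|-k\lambda$. Here $y_v(V)$ is $\lambda$ for the two end layers and $2\lambda$ for the others. In both cases the unique maximizer is $\emptyset$ if $F(V)<0$, and $V$ if $F(V)>0$.
\end{proof}

The last result measures the similarity that weight matching creates between unrelated networks, such as two independent initializations.

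\begin{theorem}[\textbf{Independent networks}]\label{thm:null}
Let all entries of $A$ and $B$ be independent standard Gaussians, and let the visible widths be $\omega(\log n)$. Put $T_e(\pi)=N_e^{-1/2}\sum_{\omega\in\Omega_e}A_\omega B_{\pi\omega}$. For fixed $w_e\ge0$, in probability,
\[
\frac{\max_\pi\sum_ew_eT_e(\pi)}{\sqrt{2n\log n}}\longrightarrow
\max\Big\{\sum_ew_e\sqrt{x_e}\ :\ x\ge0,\ \sum_{e:\,V(e)\subseteq S}x_e\le\sum_{v\in S}\alpha_v\ \text{ for all }S\subseteq V\Big\}.
\]
\end{theorem}
For the architecture of Corollary~\ref{cor:mlp}(a) and equal $w_e$, the maximizer is $x_e=h/(h+1)$. The largest cosine similarity between the two weight vectors is then $(1+o(1))\sqrt{\frac{2h}{h+1}\frac{\log n}{n}}$.

\subsection{Discussion}
\paragraph{Different layers can be in different phases.}
Take two hidden layers of width $n$. Let $\lambda_e$ equal $a$ for the input block, $b$ for the middle block and $0$ for the output block. Theorems~\ref{thm:exact}--\ref{thm:nothing} give the following phase diagram.
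\begin{center}
\begin{tabular}{lccc}
\hline
Region & $S_-=S_+$ & Layer 1 & Layer 2\\ \hline
$a<1,\ a+b<2$ & $\emptyset$ & no recovery & no recovery\\
$1<a<2,\ b<1$ & $\{1\}$ & almost exact only & no recovery\\
$a>2,\ b<1$ & $\{1\}$ & exact & no recovery\\
$a+b>2,\ 1<b<2$ & $\{1,2\}$ & exact & almost exact only\\
$b>2$ & $\{1,2\}$ & exact & exact\\ \hline
\end{tabular}
\end{center}
At $(a,b)=(1.5,0.9)$, the weights of a first-layer neuron carry $2.4\log n$ nats, yet that layer cannot be recovered exactly. At $(a,b)=(0.9,1.5)$, both layers can be aligned jointly, although $\Sseq$ is empty.

\paragraph{On the assumptions.}
Independent weights describe a random network and a noisy copy of it. They idealize trained networks, and we make no claim about the connectivity conjecture of \citet{entezari}. We do not treat equality in the threshold conditions, growing depth, or hidden widths of different orders. Computational hardness outside $\Sseq$ is supported by Theorem~\ref{thm:ld} but is not proved.

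\subsection{Paper organization}
Section~\ref{sec:lik} states the likelihood estimates. Section~\ref{sec:exact} proves Theorem~\ref{thm:exact}, and Section~\ref{sec:partial} proves Theorems~\ref{thm:almost} and~\ref{thm:nothing}. Efficient recovery is treated in Section~\ref{sec:alg} and independent networks in Section~\ref{sec:null}. The remaining lemmas are proved in the appendices.

\section{Likelihood and posterior estimates}\label{sec:lik}
Let $\bP_\pi$ be the law of the data given $\pi^\star=\pi$. Let $\bQ$ be the law with the same marginals under which $A$ and $B$ are independent. We drop the block index when $\omega$ determines it. For $W\subseteq\Omega$, set
\[
\Lambda_W(\pi)=\prod_{\omega\in W}L(A_\omega,B_{\pi\omega}),\qquad
\Xi_W(\pi)=\prod_{\omega\in W}\big(L(A_\omega,B_{\pi\omega})-1\big),\qquad
\iota(W)=\sum_e|W\cap\Omega_e|\,\iota_e .
\]
Then $\Lambda(\pi):=\Lambda_\Omega(\pi)=d\bP_\pi/d\bQ$. The posterior is proportional to $\Lambda(\pi)$, and the data have density $Z=\avg_\pi\Lambda(\pi)$ with respect to $\bQ$. Put $\chi_e=\E_{Q_e}(L_e-1)^2\sim2\iota_e$. For a hidden block, $\chi_e=O(\log n/n)$.

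Our achievability proofs hold for each value of $\pi^\star$ and any rule for breaking ties. After relabeling $B$, we take $\pi^\star=\id$ in them.

To \emph{reveal} $K\subseteq V$ is to give $(\pi_u^\star)_{u\in K}$ to the estimator. These layers become visible, and the blocks with $V(e)\subseteq K$ become irrelevant. The result is a model of the same kind on $V\setminus K$, with $F$ replaced by $T\mapsto F(K\cup T)-F(K)$. A model is \emph{subcritical} if $F(T)<0$ for all nonempty $T$. Revealing $S_+$ yields a subcritical model, because $S_+$ is the largest maximizer.

\subsection{Moments along orbits}
Each orbit $O$ of an alignment acting on $\Omega$ lies within one block. We write $\chi_O$ for the value of $\chi_e$ on that block.

\begin{lemma}\label{lem:orbit}
Let $\sigma$ be an alignment.
\begin{itemize}
\item[(a)] The expectation $\E_\bQ[\Xi_W(\id)\Xi_{W'}(\sigma)]$ vanishes unless $W=W'$ is a union of orbits of $\sigma$. In that case it lies in $[0,\prod_{O\subseteq W}\chi_O^{|O|}]$. Consequently,
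\[
1\le\E_\bQ[\Lambda_W(\id)\Lambda_{W'}(\sigma)]\le\prod_{O\subseteq W\cap W'}\big(1+\chi_O^{|O|}\big).
\]
\item[(b)] Uniformly over $\sigma$ and over unions $M$ of orbits of length at least two,
\[
\E_\bQ\sqrt{\Lambda_M(\id)\Lambda_M(\sigma)}\le\exp\big(-(\tfrac12-o(1))\,\iota(M)\big).
\]
\item[(c)] Let $(s_{ab})$ be a fixed real matrix, and let the variables $A_a,B_b$ be independent with the marginals of $P_e$. Then
\[
\E\prod_{a,b}L_e(A_a,B_b)^{s_{ab}}=1+\iota_e\sum_{a,b}s_{ab}(s_{ab}-1)+o(\iota_e).
\]
\end{itemize}
\end{lemma}

\subsection{The margin of the true alignment}
\begin{lemma}\label{lem:margin}
Let $\pi^\star=\id$, and let $S\neq\emptyset$ satisfy $F(T)<F(S)$ for all $T\subsetneq S$.
\begin{itemize}
\item[(a)] For each $\delta>0$ there is $c>0$ such that, with probability at least $1-e^{-cn\log n}$, every $\pi$ with $\min_{v\in S}\ov_v(\pi,\id)\le1-\delta$ satisfies $\ell_S(\pi)\le\ell_S(\id)-cn\log n$.
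\item[(b)] Suppose also that $y_v(S)>2$ for all $v\in S$. There is $c>0$ such that, w.h.p., every $\pi$ satisfies $\ell_S(\pi)\le\ell_S(\id)-ct\log n$, where $t$ is the number of neurons of $S$ moved by $\pi$.
\end{itemize}
\end{lemma}
Call an estimator \emph{reliable} on $K$ if, for each $\delta>0$, the probability that some layer of $K$ has overlap below $1-\delta$ is $n^{-\omega(1)}$. By (a) and the minimality of $S_-$, weight matching on $S_-$ is reliable on $S_-$.

\subsection{A truncated second moment}
All our negative results rest on the following estimate.

\begin{lemma}\label{lem:key}
In a subcritical model, there are $\varepsilon\in(0,1)$ and events $\cG_\pi$, determined by the data, such that for large $n$ and all $\pi,\pi'$,
\[
\bP_\pi(\cG_\pi^c)\le n^{-\varepsilon},\qquad
\E_\bQ\big[\Lambda(\pi)\one_{\cG_\pi}\Lambda(\pi')\big]\le\exp(n^{1-\varepsilon})\;n^{(1-\varepsilon)\cyc(\pi^{-1}\pi')}.
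\]
\end{lemma}
For $t\ge1$, the generating function of the number of cycles satisfies
\begin{equation}\label{eq:cyc}
\avg_\sigma t^{\cyc(\sigma)}=\prod_v\prod_{k=1}^{n_v}\Big(1+\frac{t-1}k\Big)\le e^{Ct\log n}.
\end{equation}
Put $m=n^{1-\varepsilon/2}$. Since $\fix\le\cyc$, taking $t=e\,n^{1-\varepsilon}$ gives
\begin{equation}\label{eq:second}
\avg_{\pi,\pi'}\ e^{\fix(\pi^{-1}\pi')}\,\E_\bQ\big[\Lambda(\pi)\one_{\cG_\pi}\Lambda(\pi')\big]\le e^m .
\end{equation}
Let $\pi'$ be a posterior sample, independent of $\pi^\star$ given the data. The joint density of $(\pi^\star,\pi',A,B)$, relative to two uniform alignments and $\bQ$, is $\Lambda(\pi^\star)\Lambda(\pi')/Z$. Also $\bP(Z<1/n)=\E_\bQ[Z\one_{Z<1/n}]$. Hence \eqref{eq:second} and Markov's inequality give
\begin{equation}\label{eq:replica}
\bP(Z<1/n)\le\frac1n,\qquad
\bP\Big(\cG_{\pi^\star},\ Z\ge1/n,\ \fix\big((\pi^\star)^{-1}\pi'\big)\ge2m\Big)\le ne^{-m}.
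\end{equation}

\section{Exact recovery}\label{sec:exact}
Fix a layer $v$ and a set $K\subseteq V\setminus\{v\}$. Consider the blocks joining $v$ to $K$ or to a visible layer, written with their rows indexed by the neurons of $v$. For an alignment $\gamma$ of $K$, extended by the identity on visible layers, define the scores
\[
X_{ij}(\gamma)=\sum_e\sum_k\log L_e\big(A^e_{ik},B^e_{j\gamma(k)}\big),\qquad X_{ij}=X_{ij}(\pi^\star_K),
\]
where $e$ ranges over these blocks. Let $R_{ij}$ consist of row $i$ of $A$ and row $j$ of $B$ in these blocks.

\subsection{Achievability result}
The neighbors of $v$ may be recoverable only with errors, and those errors depend on the rows being scored. We remove this dependence by leaving the rows out, as is done for community detection by \citet{gao}.

\begin{lemma}\label{lem:assign}\leavevmode
\begin{itemize}
\item[(a)] A reliable estimator remains reliable, uniformly in $i,j$, when $R_{ij}$ is replaced in its input by independent draws from the marginals.
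\item[(b)] Let $\gamma^{ij}$ be estimators that are reliable on $K$, uniformly in $i,j$, and such that $\gamma^{ij}$ does not read $R_{ij}$. Let $\widehat\pi_v$ be a maximum-score assignment for the matrix $(X_{ij}(\gamma^{ij}))_{i,j}$. If $y_v(K)>1$, then $\widehat\pi_v$ is reliable. If $y_v(K)>2$, then $\widehat\pi_v=\pi^\star_v$ w.h.p.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
Take $K=S_-\setminus\{v\}$. For each $i,j$, resample $R_{ij}$, run weight matching on $S_-$, and let $\gamma^{ij}$ be the output restricted to $K$. These estimators are reliable by Lemmas~\ref{lem:margin}(a) and~\ref{lem:assign}(a). Lemma~\ref{lem:assign}(b) then gives exact recovery of layer $v$. The second assertion is Lemma~\ref{lem:margin}(b).
\end{proof}

\subsection{Converse result}
Let $v\in S_+$, reveal $K=S_+\setminus\{v\}$, and put $U=V\setminus S_+$. The relevant data have two parts, which are independent given $\pi_v^\star$. The first consists of the blocks defining the scores $X_{ij}$. The second consists of the blocks meeting $U$. Let $p_\sigma$ be the density of the second part given $\pi_v^\star=\sigma$, with the permutations of $U$ averaged out. The posterior of layer $v$ is proportional to
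\begin{equation}\label{eq:post}
\exp\Big(\sum_iX_{i\sigma(i)}\Big)\,p_\sigma .
\end{equation}
The next lemmas show that the first factor prefers some transposition to the truth, and that the second factor is nearly insensitive to any given transposition.

\begin{lemma}\label{lem:swap}
Let $\pi_v^\star=\id$ and $0<y_v(K)<2$. Then w.h.p. some $i\ne j$ satisfy
\[
G_{ij}:=X_{ij}+X_{ji}-X_{ii}-X_{jj}\ge1.
\]
\end{lemma}

\begin{lemma}\label{lem:blind}
Uniformly over transpositions $\tau$ of layer $v$, the total variation distance $\mathrm{TV}(p_\id,p_\tau)$ tends to $0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
For $v\notin S_+$, apply Theorem~\ref{thm:nothing}. For $v\in S_+$, \eqref{eq:incr} gives $y_v(K)\ge1$, and $y_v(K)=y_v(S_+)<2$ by assumption. By symmetry, condition on $\pi_v^\star=\id$.

Lemma~\ref{lem:swap} provides w.h.p. a transposition $\tau$ that multiplies the first factor of \eqref{eq:post} by at least $e$. Choose it as a function of the first part of the data, so that it is independent of the second part. For each fixed $\tau$, Lemma~\ref{lem:blind} gives
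\[
\bP(p_\tau\le p_\id/2)\le2\,\mathrm{TV}(p_\id,p_\tau)=o(1).
\]
So w.h.p. the posterior of $\tau$ is at least $e/2>1$ times that of the truth, and the posterior mode is wrong. The mode maximizes the probability of exact recovery, so every estimator fails w.h.p.
\end{proof}

\section{Almost exact and partial recovery}\label{sec:partial}
\subsection{Achievability of almost exact recovery}
\begin{proof}[Proof of Theorem~\ref{thm:almost}]
If $S_-$ is empty there is nothing to prove. Otherwise Lemma~\ref{lem:margin}(a) applies to $S_-$. For each $\delta>0$, it shows that w.h.p. every maximizer of $\ell_{S_-}$ has overlap above $1-\delta$ in all layers of $S_-$.
\end{proof}

\subsection{Impossibility of partial recovery}
\begin{proof}[Proof of Theorem~\ref{thm:nothing}]
Reveal $S_+$, so that the model is subcritical. We pass from a posterior sample $\pi'$ to an arbitrary estimator by Cauchy--Schwarz, as in \citet{yarandi}. Let $q_{ij}$ be the posterior probability that $\pi_v^\star(i)=j$. Then
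\[
\E\ov_v(\widehat\pi,\pi^\star)=\E\frac1{n_v}\sum_iq_{i\widehat\pi_v(i)}
\le\Big(\E\frac1{n_v}\sum_{i,j}q_{ij}^2\Big)^{1/2}=\big(\E\ov_v(\pi',\pi^\star)\big)^{1/2}.
\]
By Lemma~\ref{lem:key} and \eqref{eq:replica}, the last expectation is at most
\[
2m/n_v+n^{-\varepsilon}+1/n+ne^{-m}=O(n^{-\varepsilon/2}).\qedhere
\]
\end{proof}

\section{Efficient recovery}\label{sec:alg}
\subsection{Achievability result}
Layer-by-layer matching is common in practice \citep{singh}. Our version chooses the order as in the definition of $\Sseq$, and ignores the blocks leading to layers not yet aligned.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Suppose that we have a reliable estimate $\gamma$ of the current set $K$, computed from the blocks with $V(e)\subseteq K$. Let $v\notin K$ satisfy $y_v(K)>1$. Since $\gamma$ reads no block meeting $v$, Lemma~\ref{lem:assign}(b) applies with $\gamma^{ij}=\gamma$. One assignment therefore extends the estimate reliably to $K\cup\{v\}$. By induction, the procedure is reliable on $\Sseq$.

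For exact recovery, repeat the proof of Theorem~\ref{thm:exact}(i) with $\Sseq$ in place of $S_-$ and this procedure in place of weight matching. This takes $n_v^2$ runs and one more assignment.
\end{proof}

\subsection{A low-degree barrier}
Unless $y_v(\Sseq)=1$ for some $v\notin\Sseq$, revealing $\Sseq$ leaves a model in which
\begin{equation}\label{eq:stall}
y_v(\emptyset)<1\quad\text{for every hidden layer }v.
\end{equation}
A function of the data has \emph{degree at most $D$} if it is a finite sum of functions in $L^2(\bQ)$, each depending on at most $D$ entries of $A$ in hidden blocks. The dependence on $B$ and on the boundary blocks is unrestricted.

\begin{theorem}\label{thm:ld}
Assume \eqref{eq:stall}.
\begin{itemize}
\item[(i)] There are $c>0$ and an event $\cG$ with $\bP(\cG)\to1$ such that every $g$ of degree at most $cn\log n$ satisfies
\[
\E_\bP[g\one_\cG]\le\exp(n^{1-c})\,(\E_\bQ g^2)^{1/2}.
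\]
\item[(ii)] Suppose that an algorithm achieves partial recovery of some layer. One can add a boundary block to the model, preserving \eqref{eq:stall}, so that one call to the algorithm and polynomial extra time yield a test $\phi\in\{0,1\}$ with
\[
\bP(\phi=1)\to1,\qquad\bQ(\phi=1)\le e^{-\Omega(n\log n)}.
\]
\end{itemize}
\end{theorem}
Taking $g=\phi$ gives a ratio $e^{\Omega(n\log n)}$, far above what (i) allows even at degree $cn\log n$. The low-degree heuristic \citep{hopkins} suggests that no efficient test does this. Such validation arguments are used by \citet{ding} and \citet{li}. The heuristic does not hold for all problems \citep{holmgren}, so we regard the theorem only as evidence of hardness. Its proof is in Appendix~\ref{app:ld}.

\section{Independent networks}\label{sec:null}
\begin{proof}[Proof of Theorem~\ref{thm:null}]
Write $\mathcal M=\max_\pi\sum_ew_eT_e(\pi)$, and let $\mathcal K$ be the polytope in the statement.

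\paragraph{First step: upper bound.}
Condition on $B$, which w.h.p. satisfies $\|B^e\|_F^2=(1+o(1))N_e$ for all $e$. For fixed $\pi$, the $T_e(\pi)$ are then independent centered Gaussians of variance $1+o(1)$. The sum $\sum_{V(e)\subseteq S}T_e(\pi)^2$ depends only on $(\pi_v)_{v\in S}$. By the chi-square tail bound and a union bound over these $\prod_{v\in S}n_v!$ tuples, w.h.p.
\[
\max_\pi\sum_{e:\,V(e)\subseteq S}T_e(\pi)^2\le(2+o(1))\,n\log n\sum_{v\in S}\alpha_v\qquad\text{for all }S.
\]
Thus $(T_e(\pi)^2/(2n\log n))_e$ lies in $(1+o(1))\mathcal K$ for all $\pi$.

\paragraph{Second step: lower bound.}
We amplify a weak second moment bound by concentration. This argument goes back to \citet{frieze} and is used for matching by \citet{yarandi}.

Fix $\lambda$ in the interior of $\mathcal K$ and $\eta>0$. The Gaussian model with $\rho_e^2=2\lambda_en\log n/N_e$ and $\rho_e>0$ satisfies \eqref{eq:ass} and is subcritical. In it, $T_e(\pi^\star)$ has mean $\sqrt{2\lambda_en\log n}$ and bounded variance. Put $a=(\sum_ew_e\sqrt{\lambda_e}-\eta)\sqrt{2n\log n}$.

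Let $\widetilde{\mathcal M}$ be $\mathcal M$ evaluated after projecting each $A^e$ and $B^e$ onto the Frobenius ball of radius $\sqrt{2N_e}$. This is an $O(1)$-Lipschitz function of $(A,B)$, and it equals $\mathcal M$ w.h.p. under both $\bP$ and $\bQ$. By Cauchy--Schwarz and \eqref{eq:second},
\[
\tfrac12\le\bP\big(\widetilde{\mathcal M}\ge a,\ \cG_{\pi^\star}\big)
=\E_\bQ\Big[\one_{\widetilde{\mathcal M}\ge a}\avg_\pi\Lambda(\pi)\one_{\cG_\pi}\Big]
\le\big(e^m\,\bQ(\widetilde{\mathcal M}\ge a)\big)^{1/2}.
\]
Gaussian concentration gives $\bQ(|\widetilde{\mathcal M}-\E_\bQ\widetilde{\mathcal M}|\ge t)\le2e^{-ct^2}$. The two bounds force $\E_\bQ\widetilde{\mathcal M}\ge a-O(\sqrt m)$. Hence $\mathcal M\ge a-o(\sqrt{n\log n})$ w.h.p. under $\bQ$. Let $\eta\to0$ and take the supremum over $\lambda$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Ahmad Yarandi and Ganassali(2026)]{yarandi} M.~H. Ahmad Yarandi and L.~Ganassali. Sharp statistical thresholds for attributed Gaussian graph matching. arXiv:2603.23305, 2026.
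\bibitem[Ainsworth et~al.(2023)]{ainsworth} S.~Ainsworth, J.~Hayase and S.~Srinivasa. Git Re-Basin: merging models modulo permutation symmetries. \emph{ICLR}, 2023.
\bibitem[Bolthausen and Kistler(2006)]{bolthausen} E.~Bolthausen and N.~Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.}, 2006.
\bibitem[Cullina et~al.(2018)]{cullina} D.~Cullina, P.~Mittal and N.~Kiyavash. Fundamental limits of database alignment. \emph{ISIT}, 2018.
\bibitem[Dai et~al.(2019)]{dai19} O.~E. Dai, D.~Cullina and N.~Kiyavash. Database alignment with Gaussian features. \emph{AISTATS}, 2019.
\bibitem[Dai et~al.(2020)]{dai20} O.~E. Dai, D.~Cullina and N.~Kiyavash. Achievability of nearly-exact alignment for correlated Gaussian databases. \emph{ISIT}, 2020.
\bibitem[Dembo and Zeitouni(1998)]{dembo} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
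\bibitem[Ding et~al.(2025)]{ding} J.~Ding, Y.~Hua, L.~Slot and D.~Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. Preprint, 2025.
\bibitem[Du(2025)]{du} H.~Du. Optimal recovery of correlated Erd\H{o}s--R\'enyi graphs. Preprint, 2025.
\bibitem[Entezari et~al.(2022)]{entezari} R.~Entezari, H.~Sedghi, O.~Saukh and B.~Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. \emph{ICLR}, 2022.
\bibitem[Ferbach et~al.(2024)]{ferbach} D.~Ferbach, B.~Goujaud, G.~Gidel and A.~Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. \emph{AISTATS}, 2024.
\bibitem[Frieze(1990)]{frieze} A.~Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 1990.
\bibitem[Ganassali(2022)]{ganassali} L.~Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. \emph{MSML}, 2022.
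\bibitem[Gao et~al.(2017)]{gao} C.~Gao, Z.~Ma, A.~Y. Zhang and H.~H. Zhou. Achieving optimal misclassification proportion in stochastic block models. \emph{JMLR}, 2017.
\bibitem[Hakimi(1965)]{hakimi} S.~L. Hakimi. On the degrees of the vertices of a directed graph. \emph{J. Franklin Inst.}, 1965.
\bibitem[Holmgren and Wein(2021)]{holmgren} J.~Holmgren and A.~S. Wein. Counterexamples to the low-degree conjecture. \emph{ITCS}, 2021.
\bibitem[Hopkins(2018)]{hopkins} S.~Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem[Horioka et~al.(2026)]{horioka} Y.~Horioka, N.~Chiba and Y.~Uranishi. Progressive permutation alignment with temperature-controlled spectral sharpening. arXiv:2610.29396, 2026.
\bibitem[Huang et~al.(2026)]{huang} D.~Huang, C.~Tian and P.~Yang. Attributed network alignment: statistical limits and efficient algorithm. arXiv:2604.04365, 2026.
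\bibitem[Lee et~al.(2025)]{lee} D.~Lee, F.~Pernice, A.~Rajaraman and I.~Zadik. The fundamental limits of recovering planted subgraphs. \emph{COLT}, 2025.
\bibitem[Li(2025)]{li} Z.~Li. Algorithmic contiguity from low-degree conjecture and its consequences in correlated random graphs. Preprint, 2025.
\bibitem[Singh and Jaggi(2020)]{singh} S.~P. Singh and M.~Jaggi. Model fusion via optimal transport. \emph{NeurIPS}, 2020.
\bibitem[Vassaux and Massouli\'e(2025)]{vassaux} L.~Vassaux and L.~Massouli\'e. The feasibility of multi-graph alignment: a Bayesian approach. Preprint, 2025.
\bibitem[Wang and Hu(2026)]{wanghu} R.~Wang and J.~Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.
\bibitem[Wee et~al.(2026)]{wee} T.~L.~H. Wee, K.~Y. Yang, Z.~Fan and C.~Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026, 2026.
\bibitem[Wu et~al.(2022)]{wu} Y.~Wu, J.~Xu and S.~H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inf. Theory}, 2022.
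\bibitem[Zhu et~al.(2025)]{zhu} S.~Zhu, A.~Ahmed, R.~Kuditipudi and P.~Liang. Independence tests for language models. Preprint, 2025.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:orbit}}
Work within one block and write $\xi=L-1$. Since $P_e$ and $Q_e$ have the same marginals, integrating $\xi$ over either argument gives zero.

For a square-integrable kernel $f$, let $H_f$ be the positive semidefinite operator with kernel $\E_A[f(A,b)f(A,b')]$. Its trace is $\E f^2$. For independent variables, with indices taken modulo $k$,
\begin{equation}\label{eq:trace}
\E\prod_{r=1}^kf(A_r,B_r)f(A_r,B_{r+1})=\operatorname{Tr}H_f^k .
\end{equation}

\paragraph{Part (a).}
If $W\ne W'$, some entry of $A$ occurs in exactly one factor. If $W\ne\sigma W'$, some entry of $B$ does. In either case the expectation is zero. Otherwise it factors over orbits, and an orbit of length $k$ contributes $\operatorname{Tr}H_\xi^k\in[0,\chi^k]$. The consequence follows by expanding $\Lambda_W=\sum_{W_1\subseteq W}\Xi_{W_1}$.

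\paragraph{Part (c).}
By \eqref{eq:ass}, every fixed linear combination $f$ of real powers satisfies
\[
\E f(L)=f(1)+\iota f''(1)+o(\iota).
\]
Put $u_s=L^s-1$. It follows that $\E u_s^2=O(\iota)$, that $\E(u_s-s\xi)^2=o(\iota)$, and that $\E u_s^q=o(\iota)$ for even $q\ge4$. By Cauchy--Schwarz, $\E|u_s|^q=o(\iota)$ for every integer $q\ge3$.

Now expand $\prod_{a,b}(1+u_{s_{ab}}(A_a,B_b))$. The terms with at most one factor give the stated expression. A term with three or more factors has expectation $o(\iota)$ by H\"older's inequality. In a term with two factors, replacing each $u_s$ by $s\xi$ changes the expectation by $o(\iota)$. The result has mean zero, because some variable occurs in only one of the two factors.

\paragraph{Part (b).}
We reduce long orbits to those of length two, as in \citet{cullina}. By \eqref{eq:trace} and (c), $\operatorname{Tr}H_{\sqrt L}^2=1-\iota+o(\iota)$. An orbit of length $k\ge2$ therefore contributes
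\[
\operatorname{Tr}H_{\sqrt L}^k\le\big(\operatorname{Tr}H_{\sqrt L}^2\big)^{k/2}\le e^{-(1/2-o(1))k\iota}.
\]
Multiply over the orbits in $M$.\qed

\section{Proof of Lemma~\ref{lem:margin}}
Only blocks with $V(e)\subseteq S$ are involved. Let $M$ be the set of their weights moved by $\pi$. A weight is fixed exactly when both its end neurons are fixed, so $M$ depends only on the set of fixed neurons. Moreover,
\[
\ell_S(\pi)-\ell_S(\id)=\log\Lambda_M(\pi)-\log\Lambda_M(\id).
\]

\paragraph{Part (a).}
As in \citet{wu} and \citet{yarandi}, we control the true score once for each set of fixed neurons, and its competitors by a first moment. Put
\[
\kappa=\min_{T\subsetneq S}\big(F(S)-F(T)\big)>0,\qquad\eta=\kappa\delta/4.
\]
Group the alignments by their set of fixed neurons. There are $2^{O(n)}$ groups. Consider one that fixes a fraction $x_v$ of layer $v$, with $\min_vx_v\le1-\delta$. Uniformly over groups,
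\[
\frac{\iota(M)}{n\log n}=\sum_e\lambda_e\Big(1-\prod_{v\in V(e)}x_v\Big)+o(1),\qquad
\frac{\log|\text{group}|}{n\log n}\le\sum_{v\in S}\alpha_v(1-x_v)+o(1).
\]
Let $T\subseteq S$ contain each $v$ independently with probability $x_v$. The first sum minus the second equals $F(S)-\E F(T)$, which is at least $\kappa\,\bP(T\ne S)\ge4\eta$.

For fixed $s>0$, we have $\E_{P_e}L_e^{-s}=\E_{Q_e}L_e^{1-s}$. Markov's inequality and \eqref{eq:ass} give
\[
\bP\big(\log\Lambda_M(\id)\le\iota(M)-\eta n\log n\big)\le\exp\big(s^2\iota(M)-(s\eta-o(1))\,n\log n\big).
\]
Since $\iota(M)=O(n\log n)$, this is $e^{-\Omega(n\log n)}$ for small $s$.

The set $M$ is a union of orbits of length at least two. By Lemma~\ref{lem:orbit}(a),
\[
\E_{\bP_\id}\Lambda_M(\pi)=\E_\bQ[\Lambda_M(\id)\Lambda_M(\pi)]\le\exp\Big(\sum_eN_e\chi_e^2\Big)=e^{o(n\log n)}.
\]
So the probability that some $\pi$ in the group has $\log\Lambda_M(\pi)\ge\iota(M)-2\eta n\log n$ is at most $e^{-(2\eta-o(1))n\log n}$. Outside these two events, every alignment in the group loses at least $\eta n\log n$ to the identity. A union bound over the groups proves (a).

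\paragraph{Part (b).}
Choose $\delta,c'>0$ with $(1-\delta)y_v(S)/2\ge1+3c'$ for all $v\in S$. Since $t=O(n)$, part (a) handles the alignments that move more than a fraction $\delta$ of some layer.

Suppose that $\pi$ moves $t_v\le\delta n_v$ neurons of each layer $v$, and set $t_u=0$ for visible layers. In a block joining $u$ and $v$, the number of moved weights is
\[
t_un_v+t_vn_u-t_ut_v\ge(1-\delta)(t_un_v+t_vn_u).
\]
Hence $\iota(M)/2\ge(1+3c'-o(1))\,t\log n$. By Markov's inequality and Lemma~\ref{lem:orbit}(b),
\[
\bP\big(\ell_S(\pi)-\ell_S(\id)\ge-2c't\log n\big)\le n^{c't}\,\E_\bQ\sqrt{\Lambda_M(\id)\Lambda_M(\pi)}\le n^{-(1+c')t}.
\]
At most $(Cn)^t$ alignments move $t$ neurons, and $\sum_{t\ge2}(Cn^{-c'})^t=o(1)$.\qed

\section{Proof of Lemma~\ref{lem:key}}
\paragraph{First step: charging weights to neurons.}
By subcriticality, there is $\eta\in(0,1/4)$ such that
\[
\sum_{e:\,V(e)\subseteq T}\lambda_e\le(1-4\eta)\sum_{v\in T}\alpha_v\qquad\text{for all }T\subseteq V.
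\]
We use a fractional form of the orientation argument of \citet{hakimi}. Join a source to each block $e$ with capacity $\lambda_e$. Join each block to its hidden ends with infinite capacity, and each hidden layer $v$ to a sink with capacity $(1-4\eta)\alpha_v$. A finite cut that keeps the layers $T$ on the source side has capacity at least
\[
\sum_{e:\,V(e)\not\subseteq T}\lambda_e+(1-4\eta)\sum_{v\in T}\alpha_v\ge\sum_e\lambda_e.
\]
A maximum flow therefore saturates the source. This gives numbers $\theta_{ev}\ge0$ with
\[
\sum_{v\in V(e)}\theta_{ev}=1,\qquad\sum_{e:\,v\in V(e)}\theta_{ev}\lambda_e\le(1-4\eta)\alpha_v .
\]
Charge each weight of block $e$ to one of its hidden end neurons, choosing the one in layer $v$ with probability $\theta_{ev}$, independently. For boundary blocks the choice is forced. For hidden blocks, Hoeffding's inequality shows that w.h.p. each neuron of layer $v$ receives at most a fraction $\theta_{ev}+n^{-1/3}$ of its weights in block $e$.

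Fix such an outcome, which does not depend on the data. It partitions $\Omega$ into sets $W_i$, indexed by the hidden neurons. Every weight of $W_i$ is incident to $i$, and for large $n$
\[
\iota(W_i)\le(1-3\eta)\log n .
\]

\paragraph{Second step: the truncation.}
Put $\beta=n^{1-\eta}$ and $b=n^{1-\eta^2/2}$, and define
\[
\cG_\pi=\Big\{\sum_i\log_+\big(\Lambda_{W_i}(\pi)/\beta\big)\le b\Big\}.
\]
Since $(1+\eta)(1-3\eta)<1-2\eta$, assumption \eqref{eq:ass} gives, for large $n$,
\[
\E_{\bP_\pi}\big(\Lambda_{W_i}(\pi)/\beta\big)^\eta\le\beta^{-\eta}\exp\big((\eta(1+\eta)+o(1))\,\iota(W_i)\big)\le n^{-\eta^2}.
\]
Using $\log_+x\le x^\eta/\eta$ and Markov's inequality, we get $\bP_\pi(\cG_\pi^c)=O(n^{-\eta^2/2})$.

\paragraph{Third step: the second moment.}
Relabeling $B$ replaces $(\pi,\pi')$ by $(\id,\sigma)$, where $\sigma=\pi^{-1}\pi'$. Let $J$ be the set of hidden neurons fixed by $\sigma$, and let $W=\bigcup_{i\notin J}W_i$. On $\cG_\id$ we have $\prod_{i\in J}\Lambda_{W_i}(\id)\le e^b\beta^{|J|}$. By Lemma~\ref{lem:orbit}(a),
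\[
\E_\bQ\big[\Lambda(\id)\one_{\cG_\id}\Lambda(\sigma)\big]
\le e^b\beta^{|J|}\,\E_\bQ[\Lambda_W(\id)\Lambda(\sigma)]
\le e^b\beta^{|J|}\prod_{O\subseteq W}\big(1+\chi_O^{|O|}\big).
\]
Every weight of $W$ is incident to a moved neuron, so all orbits in this product have length at least two.

A hidden block contributes at most $\exp(N_e\chi_e^2)=e^{O(\log^2n)}$. In a boundary block at $v$ with visible width $d_e$, each cycle of $\sigma_v$ gives $d_e$ orbits. Since $d_e\chi_e=O(\log n)$ and $\chi_e\to0$, each nontrivial cycle contributes at most $\exp(\sum_ed_e\chi_e^2)=n^{o(1)}\le\beta$ over all boundary blocks. Altogether,
\[
\E_\bQ\big[\Lambda(\id)\one_{\cG_\id}\Lambda(\sigma)\big]\le e^{b+O(\log^2n)}\,\beta^{\cyc(\sigma)}.
\]
The lemma follows with $\varepsilon=\eta^2/3$.\qed

\section{Proofs of the lemmas of Section~\ref{sec:exact}}
\subsection{Proof of Lemma~\ref{lem:assign}}
Take $\pi^\star=\id$ and write $\bP$ for $\bP_\id$. Let $\bP^{ij}$ be the law of the data after resampling $R_{ij}$. The density $d\bP/d\bP^{ij}$ is $e^{X_{ii}+X_{jj}}$ if $i\ne j$, and $e^{X_{ii}}$ if $i=j$. The weights involved carry $O(\log n)$ nats. By \eqref{eq:ass} with $s=2$ and $s=-1$, both $\E_{\bP^{ij}}(d\bP/d\bP^{ij})^2$ and $\E_\bP(d\bP^{ij}/d\bP)^2$ are at most $n^C$. By Cauchy--Schwarz, every event $\mathcal E$ satisfies
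\begin{equation}\label{eq:change}
\bP(\mathcal E)^2\le n^C\,\bP^{ij}(\mathcal E),\qquad\bP^{ij}(\mathcal E)^2\le n^C\,\bP(\mathcal E).
\end{equation}
This includes events that involve independent auxiliary randomness. The second inequality proves (a).

For (b), fix $\eta,s>0$. Under $\bP^{ij}$, the entries of $R_{ij}$ are independent of each other and of $\gamma^{ij}$. Condition on $\gamma^{ij}=\gamma$, where $\gamma$ moves at most a fraction $\delta$ of each layer. Then $X_{ij}(\gamma)-X_{ij}=Y-Y'$, where
\[
Y=\sum_e\sum_{k:\gamma(k)\ne k}\log L_e(A^e_{ik},B^e_{j\gamma(k)}),\qquad
Y'=\sum_e\sum_{k:\gamma(k)\ne k}\log L_e(A^e_{ik},B^e_{jk}).
\]
Within each sum the pairs are independent with laws $Q_e$, and the corresponding $\iota_e$ add up to at most $C\delta\log n$. If $\delta$ is small in terms of $s$, then \eqref{eq:ass} gives $\E e^{\pm sY}\le n$ and $\E e^{\pm sY'}\le n$. Hence $|Y-Y'|>\eta\log n$ with conditional probability at most $4n^{1-s\eta/2}$.

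By \eqref{eq:change} and reliability,
\[
\bP\big(|X_{ij}(\gamma^{ij})-X_{ij}|>\eta\log n\big)\le\big(4n^{C+1-s\eta/2}\big)^{1/2}+n^{-\omega(1)}.
\]
The constant $C$ does not depend on $s$, and $s$ is arbitrary. So all $n_v^2$ scores are within $\eta\log n$ of the $X_{ij}$, except with probability $n^{-\omega(1)}$. On this event, the gap between the identity and a permutation moving $t$ neurons changes by at most $2\eta t\log n$.

Finally, $\sum_iX_{i\sigma(i)}$ is the objective $\ell_{\{v\}}(\sigma)$ in the model with $K$ revealed. If $y_v(K)>1$, Lemma~\ref{lem:margin}(a) applies to it. If $y_v(K)>2$, Lemma~\ref{lem:margin}(b) applies as well. Taking $\eta$ small compared with those margins proves both claims.\qed

\subsection{Proof of Lemma~\ref{lem:swap}}
Put $y=y_v(K)$. Apply Lemma~\ref{lem:orbit}(c) to each column, including the density $L$ of the true pairs in the product. For every fixed real $s$, this gives
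\[
\E e^{sG_{12}}=n^{4ys(s-1)+o(1)},\qquad\E e^{s(G_{12}+G_{13})}=n^{y(10s^2-8s)+o(1)}.
\]
The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dembo} states that if normalized log-moment generating functions converge to a finite differentiable function on $\mathbb R$, then a large deviation principle holds, with its Legendre transform as rate. For $G_{12}/\log n$, at speed $\log n$, the rate is $(x+4y)^2/(16y)$. Letting $x\downarrow0$ gives
\[
\bP(G_{12}\ge1)\ge n^{-y-o(1)}.
\]
Markov's inequality with $s=2/5$ gives $\bP(G_{12}\ge1,\ G_{13}\ge1)\le n^{-8y/5+o(1)}$.

Let $N$ count the pairs $i<j$ with $G_{ij}\ge1$. Disjoint pairs give independent events, so
\[
\bP(N=0)\le\frac{\operatorname{Var}N}{(\E N)^2}\le n^{y-2+o(1)}+n^{2y/5-1+o(1)}=o(1).
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:blind}}
Assume that $U\ne\emptyset$, since otherwise there is nothing to prove. By symmetry, take $\tau=(1\,2)$. Split the blocks meeting $U$ into two parts. Let $R$ consist of the weights of $A$ and $B$ incident to neurons $1$ and $2$ of layer $v$, and let $\mathcal D$ be the rest.

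The law of $\mathcal D$ is the same for $\pi_v^\star=\id$ and for $\pi_v^\star=\tau$. It is the model with $S_+$ revealed and two neurons of $v$ deleted, which is subcritical. Let $Z$, $\cG_\pi$ and $m$ refer to this model, and let $\langle\cdot\rangle$ denote expectation over independent samples $\pi,\pi'$ from its posterior.

Fix $\pi^\star_v\in\{\id,\tau\}$. Given the alignment $\pi$ of $U$, the variables $R$ are independent of $\mathcal D$. Let $\Gamma(\pi)$ be their density relative to the product law $\bQ_R$. Given $\mathcal D$, their density is $\langle\Gamma(\pi)\rangle$. It suffices to prove that
\begin{equation}\label{eq:goal}
\E_{\mathcal D}\,\E_{\bQ_R}\big|\langle\Gamma(\pi)\rangle-1\big|\to0,
\end{equation}
for then $p_\id$ and $p_\tau$ are both close to the same law, $\mathrm{Law}(\mathcal D)\otimes\bQ_R$.

The set $R$ contains $O(n)$ weights, all from hidden blocks of the original model, so $\chi_e=O(\log n/n)$ for each of them. Put $f=\fix(\pi^{-1}\pi')$. Only $O(f)$ of these weights are matched in the same way by $\pi$ and $\pi'$. By Lemma~\ref{lem:orbit}(a),
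\[
0\le\Psi(\pi,\pi'):=\E_{\bQ_R}[\Gamma(\pi)\Gamma(\pi')]-1\le\exp\Big(\frac{Cf\log n+C\log^2n}{n}\Big)-1 .
\]
This is $o(1)$ when $f<2m$, and is always at most $n^{O(1)}$. Splitting according to $\cG_\pi$ and applying Cauchy--Schwarz,
\[
\E_{\bQ_R}\big|\langle\Gamma(\pi)-1\rangle\big|\le2\langle\one_{\cG_\pi^c}\rangle+\big\langle\Psi(\pi,\pi')\one_{\cG_\pi}\big\rangle^{1/2}.
\]
Use this bound when $Z\ge1/n$, and the trivial bound $2$ otherwise. A posterior sample has the same joint law with $\mathcal D$ as the true alignment. So Lemma~\ref{lem:key}, \eqref{eq:replica} and Jensen's inequality bound the left side of \eqref{eq:goal} by
\[
\frac2n+2n^{-\varepsilon}+\big(o(1)+n^{O(1)}e^{-m}\big)^{1/2}=o(1).
\]
This proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:ld}}\label{app:ld}
\paragraph{Part (i).}
By \eqref{eq:stall}, the boundary blocks alone form a subcritical model. Let $\Lambda_\partial$ be their likelihood ratio, take $\varepsilon$ and $\cG_\pi$ from Lemma~\ref{lem:key} for this model, and put $\cG=\cG_{\pi^\star}$. Let $\Lambda^{\le D}(\pi)$ be the sum of $\Xi_W(\pi)$ over sets $W$ of at most $D$ weights of hidden blocks.

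Suppose that $g$ has degree at most $D$ and that $|W|>D$. Each summand of $g$ omits some $A_\omega$ with $\omega\in W$, and integrating over that variable annihilates $\Xi_W(\pi)$. Hence
\[
\E_\bP[g\one_\cG]=\E_\bQ\Big[g\,\avg_\pi\Lambda_\partial(\pi)\one_{\cG_\pi}\Lambda^{\le D}(\pi)\Big].
\]
Put $\Phi(\sigma)=\E_\bQ[\Lambda^{\le D}(\id)\Lambda^{\le D}(\sigma)]$, which is nonnegative by Lemma~\ref{lem:orbit}(a). Cauchy--Schwarz, independence of the blocks and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:adv}
\frac{(\E_\bP[g\one_\cG])^2}{\E_\bQ g^2}\le\exp(n^{1-\varepsilon})\avg_\sigma n^{(1-\varepsilon)\cyc(\sigma)}\Phi(\sigma).
\end{equation}
Let $f=\fix(\sigma)$, so that $\sigma$ fixes $O(f^2)$ weights of hidden blocks. For $z\in(0,1]$ we have $\one_{|W|\le D}\le z^{|W|-D}$. By Lemma~\ref{lem:orbit}(a), with the product taken over orbits in hidden blocks,
\[
\Phi(\sigma)\le z^{-D}\prod_O\big(1+(z\chi_O)^{|O|}\big)\le z^{-D}\exp\Big(\frac{Czf^2\log n}n+C\log^2n\Big).
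\]
Take $z=1$ if $f\le\delta n$, and $z=\delta$ otherwise. Since $f=O(n)$, a small constant $\delta$ ensures $Czf/n\le\varepsilon/4$ in both cases. If $D\le cn\log n$ with $c\log(1/\delta)\le\varepsilon\delta/4$, then also $z^{-D}\le n^{\varepsilon f/4}$. Therefore
\[
\Phi(\sigma)\le e^{C\log^2n}\,n^{\varepsilon\cyc(\sigma)/2}.
\]
By \eqref{eq:cyc}, the right side of \eqref{eq:adv} is at most $\exp(n^{1-\varepsilon/3})$ for large $n$. Decreasing $c$ if necessary proves (i).

\paragraph{Part (ii).}
Suppose that the algorithm outputs a permutation $\widehat\pi_v$ whose overlap is at least $\delta$ w.h.p. Join $v$ to a new visible layer of width $n$ by a Gaussian block with $\lambda_e=\alpha_vy$, where $0<y<1-y_v(\emptyset)$. This preserves \eqref{eq:stall}. Let $X_{ij}$ be the scores of the new block alone. Run the algorithm without that block, and set $\phi=1$ when at least $\delta n_v/2$ neurons $i$ satisfy
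\[
X_{i\widehat\pi_v(i)}\ge\tfrac y2\log n .
\]
Under $\bP$, Markov's inequality applied to $\exp(-X_{i\pi_v^\star(i)}/4)$ shows that a true pair misses this level with probability at most $n^{-y/16+o(1)}$. So w.h.p. only $o(n)$ true pairs miss it, and $\bP(\phi=1)\to1$.

Under $\bQ$, the new block is independent of $\widehat\pi_v$. Given $\widehat\pi_v$, the variables $\exp(X_{i\widehat\pi_v(i)})$ are independent with mean one. Each reaches $n^{y/2}$ with probability at most $n^{-y/2}$. Hence
\[
\bQ(\phi=1)\le2^{n_v}n^{-y\delta n_v/4}=e^{-\Omega(n\log n)},
\]
as claimed.\qed

\end{document}
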